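\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\val}{\operatorname{val}}

\title{\LARGE\bf Turnpike Rates and Undecidability for LQ Optimal Control
Problems with Boundary Reference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which turnpike rates occur, uniformly over all initial states,
in discrete-time LQ problems with rational data and polytopic constraints.
Along a geometric sequence of tolerances, and up to a polylogarithmic factor,
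they are exactly the nondecreasing lower semicomputable functions. All of them
occur for the system $x^+=u$ in $\R^9$ with cost $\|x\|^2+\|u\|^2$, under
Slater's condition, with the reference at a vertex of the constraint set. It
follows that the measure turnpike property on the whole state constraint set is
$\Pi^0_3$-complete. For controllable systems with an interior reference it is
semidecidable.
\end{abstract}

\section{Introduction}

An Optimal Control Problem (OCP) has the turnpike property if its solutions
spend only a bounded amount of time away from an optimal steady state, however
long the horizon is. The notion comes from mathematical economics \cite{DSS}
and is now a basic tool in Model Predictive Control (MPC). Surveys are given in
\cite{FG,TZ}. The corresponding quantity is the \emph{turnpike modulus}
$\nu(\eps)$: the largest number of times at which an optimal solution is at
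squared distance more than $\eps$ from the steady state.

The usual way to bound $\nu$ is to combine strict dissipativity with a
reachability assumption \cite{Gr13,DGSW,GM}. For Linear Quadratic (LQ) problems
without constraints this leads to a complete answer: the turnpike property is
equivalent to stabilizability and detectability \cite{GG}. With constraints,
\cite{GG} gives sufficient conditions when the reference is an interior point
of the constraint set. Active control constraints are allowed in \cite{EKPZ}.
Li and Guglielmi \cite{LG} treat a reference on the boundary of a convex set of
state and control constraints. They derive strict dissipativity from the KKT
conditions and detectability, and obtain $\nu(\eps)=O(1/\eps)$ on every initial
set that is uniformly exponentially stabilizable. They also observe that
spectral conditions alone cannot characterize the turnpike under constraints.

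Two questions remain. Is there a necessary and sufficient condition that takes
the constraints into account? And which rates are possible at a boundary
reference? We answer both for polytopic constraints, rational data, and the
\emph{global} property, in which the bound is uniform over all initial states.
\begin{itemize}
\item Sampled along a geometric sequence of tolerances, the global modulus is
nondecreasing and can be approximated from below by an algorithm. Up to a
polylogarithmic factor there is no other restriction
(Theorem~\ref{main} and Corollary~\ref{rates}). Every power law with a positive
rational exponent occurs, and so do finite moduli with no computable upper
bound.
\item The global turnpike property is complete for the level $\Pi^0_3$ of the
arithmetical hierarchy (Corollary~\ref{complete}). Hence it is not equivalent
to any rank test or matrix inequality, to the existence of a semialgebraic
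certificate, or to a uniform bound on the excess cost.
\end{itemize}
The problems that we construct have nine states and are controllable and
strictly dissipative. They satisfy Slater's condition, and each of their viable
states can be exponentially stabilized. Two complementary statements locate the
difficulty. Suppose that the constraint set is compact and convex, that
Slater's condition holds, and that no unobservable eigenvalue lies on the unit
circle. For a controllable system with an interior reference, the global
property amounts to one inclusion between finite-horizon sets and implies
$\nu(\eps)=O(1/\eps)$. For any reference, the turnpike on compact subsets of the
interior of the viability kernel is decided by stabilizability. Our results
concern what can occur, and make no claim about generic constraint sets.

Particular non-exponential rates are known for nonsteady references \cite{Tr}
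and in infinite dimensions \cite{ZT}. Undecidability is known for the stability
of saturated linear systems \cite{BBKT} and of linear MPC closed loops
\cite{Lo}. Reachability with polytopic controls is hard for the Positivity
Problem \cite{FOPSW}, whereas the existence of an infinite real trajectory of a
polyhedral relation is decidable \cite{Loops}. We are not aware of an earlier
classification of turnpike rates. Its form resembles the classification of
entropies by Hochman and Meyerovitch \cite{HM}.

We borrow the encoding of words by real numbers from \cite{Mo,KCG}. The idea
that a heavily weighted convex term can enforce prescribed dynamics goes back
to Boldrin and Montrucchio \cite{BM}; see \cite{NY} for chaos in dynamic linear
programs. The main obstacle here is that a global upper bound must cover
initial states that encode no computation. We overcome it by running the
computation \emph{backward} in time, from an instant selected by a
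two-dimensional timer. Whatever the initial state, an optimal trajectory then
follows a reversed initial segment of one fixed computation, up to an error
that we can control.

Section~\ref{setting} fixes the setting. Section~\ref{interior} proves the two
complementary statements. Section~\ref{construction} builds the constraint set.
Section~\ref{results} contains the main results and ends with two examples.

\section{Mathematical setting}\label{setting}

For a horizon $N\ge1$ and an initial state $x_0\in\R^n$, consider
\begin{equation}\label{ocp}
\begin{split}
&\text{minimize}\quad\sum_{i=0}^{N-1}\ell(x(i),u(i))\\
&\text{s.t.}\quad x(i+1)=Ax(i)+Bu(i),\quad x(0)=x_0,\\
&\qquad (x(i),u(i))\in S\ \ (i<N),\quad x(N)\in X.
\end{split}
\end{equation}
Here $S\subset\R^n\times\R^m$, the set $X$ is its projection on $\R^n$, and
\begin{equation}\label{cost}
\ell(x,u)=x^TQx+u^TRu+2z^Tx+2v^Tu
\end{equation}
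with $Q$ positive semidefinite and $R$ positive definite. Pairs that satisfy
the constraints are \emph{admissible}. Let $X_N$ be the set of initial states
of admissible pairs of horizon $N$. The set $X_\infty$, defined in the same way
by infinite pairs, is the \emph{viability kernel}. A \emph{steady state} is a
point $(x,u)\in S$ with $x=Ax+Bu$.

\begin{assumption}\label{standing}
The set $S$ is compact and convex, and has a steady state in its interior
(Slater's condition). No eigenvalue of $A$ of modulus one has a complex
eigenvector in $\ker Q$.
\end{assumption}

This assumption is in force throughout. For $x_0\in X_N$ the optimal pair
$(x^*,u^*)$ exists and is unique. We use the following facts from
\cite[Sections III--IV]{LG}. The cost has a unique minimizer $(x_e,u_e)$ among
steady states, called the \emph{reference}. There are a polynomial $V$ of
degree at most two and a number $s_0>0$ such that, on $S$,
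\begin{equation}\label{diss}
\begin{split}
L(x,u)&:=\ell(x,u)-\ell(x_e,u_e)\\
&\qquad+V(x)-V(Ax+Bu)\\
&\ \ge s_0(\|x-x_e\|^2+\|u-u_e\|^2).
\end{split}
\end{equation}
The letter $C$ will denote constants that may depend on the data of the
problem, but not on $N$, $x_0$ or $\eps$. Since $V$ is bounded on $X$, every
admissible $(\wt x,\wt u)$ with the same horizon and initial state satisfies
\begin{equation}\label{compare}
\sum_{i<N}L(x^*(i),u^*(i))\le\sum_{i<N}L(\wt x(i),\wt u(i))+C.
\end{equation}

\begin{defn}
A time $i<N$ is \emph{$\eps$-exceptional} for a pair $(x,u)$ if
$\|x(i)-x_e\|^2+\|u(i)-u_e\|^2>\eps$. For $Y\subset X$, let
$\nu_Y(\eps)\in\N\cup\{\infty\}$ be the supremum of the number of
$\eps$-exceptional times of the optimal pair, over all $N$ and all
$x_0\in Y\cap X_N$. The \emph{measure turnpike property} holds on $Y$ if
$\nu_Y(\eps)<\infty$ for every $\eps>0$. It is \emph{global} if it holds on $X$.
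\end{defn}

This is the turnpike property studied in \cite{LG}.

\begin{lem}\label{basic}
(a) Suppose that for all $N$ and $x_0\in Y\cap X_N$ there is an admissible pair
for which $\sum_{i<N}\|(\wt x(i)-x_e,\wt u(i)-u_e)\|$ is bounded independently
of $N$ and $x_0$. Then $\nu_Y(\eps)=O(1/\eps)$.

(b) Every $x_0\in Y\cap X_\infty$ has an infinite admissible pair with at most
$\nu_Y(\eps)$ $\eps$-exceptional times for every $\eps>0$.
\end{lem}
\begin{proof}
The function $L$ is Lipschitz on $S$ and vanishes at the reference, so (a)
follows from \eqref{diss} and \eqref{compare}. For (b), take a pointwise limit
of optimal pairs along a subsequence $N\to\infty$. Any finitely many exceptional
times of the limit are exceptional for all late members of the subsequence.
\end{proof}

We call \eqref{ocp} \emph{rational} if $A,B,Q,R,z,v$ are rational and $S$ is a
polytope given by rational inequalities. A function $F:\N\to\N\cup\{\infty\}$ is
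\emph{lower semicomputable} if $F(j)=\sup_lF_l(j)$ for a computable map
$(l,j)\mapsto F_l(j)\in\N$. Such an $F$ is always given by an algorithm for this
map.

A property of a finite input is $\Pi^0_3$ if it can be written as
$\forall j\,\exists a\,\forall b$ followed by a decidable condition, with
quantifiers over $\N$. It is $\Sigma^0_3$ if its negation is $\Pi^0_3$. A
$\Pi^0_3$ property is \emph{complete} if every $\Pi^0_3$ property reduces to it
by a computable map. In that case it is not $\Sigma^0_3$ \cite{Ro}. We also use
Tarski's theorem that first-order sentences about the ordered field $\R$, with
rational coefficients, are decidable \cite{Ta}.

\section{Interior references and interior initial states}\label{interior}

The first statement is a version of the familiar link between turnpike and
reachability \cite{Gr13,GM}. We include it for comparison.

\begin{prop}\label{intref}
Let $(A,B)$ be controllable and $(x_e,u_e)\in\operatorname{int}S$. The global
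measure turnpike property holds if and only if, for some $T$, every point of
$X_T$ can be steered admissibly to $x_e$ in $T$ steps. In that case
$\nu_X(\eps)=O(1/\eps)$. For rational problems of this kind, the property is
semidecidable.
\end{prop}
\begin{proof}
Choose $\eps>0$ such that every $x$ with $\|x-x_e\|^2\le\eps$ can be steered
admissibly to $x_e$ in $n$ steps. If $\nu_X(\eps)$ is finite, put
$T=\nu_X(\eps)+n+1$. An optimal pair of horizon $T$ has a non-exceptional time
$i\le\nu_X(\eps)$. From there we steer to $x_e$ and stay. The converse and the
rate follow from Lemma~\ref{basic}(a), because $X_N\subset X_T$ for $N\ge T$.
For fixed $T$ the condition is decidable by Tarski's theorem.
\end{proof}

The second statement allows any reference. It shows that, inside the viability
kernel, the uniform stabilizability assumed in \cite{LG} reduces to a Hautus
test. A related convexity argument for interior equilibria appears in
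\cite{BGW}.

\begin{prop}\label{intstate}
The following are equivalent.
\begin{enumerate}
\item[(a)] The pair $(A,B)$ is stabilizable.
\item[(b)] The set $X_\infty$ has nonempty interior, and
$\nu_Y(\eps)=O(1/\eps)$ for every compact $Y\subset\operatorname{int}X_\infty$.
\item[(c)] The measure turnpike property holds on some $Y\subset X_\infty$ with
nonempty interior.
\end{enumerate}
\end{prop}
\begin{proof}
Translate the reference to the origin. Assume (a), and let $A+BH$ be Schur
stable. Let $S$ contain the closed ball of radius $r$ about a steady state
$(x_\circ,u_\circ)$. The feedback $u=u_\circ+H(x-x_\circ)$ shows that
$x_\circ\in\operatorname{int}X_\infty$.

Given $Y$ as in (b), there is $\theta\in(0,1)$ with
$Y\subset(1-\theta)X_\infty+\theta x_\circ$. By convexity, each $x_0\in Y$ has
an infinite admissible pair $(x,u)$ that stays at distance at least $\theta r$
from $\partial S$. For $0<\rho<1$ define $\zeta(0)=0$ and
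\[
\rho\,\zeta(i+1)=(A+BH)\zeta(i)+(1-\rho)x(i+1).
\]
Then $\sup_i\|\zeta(i)\|=O(1-\rho)$ as $\rho\to1$, uniformly in $x_0$. The pair
\[
(\wt x(i),\wt u(i))=\rho^i\big(x(i)+\zeta(i),\,u(i)+H\zeta(i)\big)
\]
starts at $x_0$ and satisfies the dynamics. For a fixed $\rho$ close to one it
lies in $\rho^iS\subset S$. Lemma~\ref{basic}(a) gives (b), and (b) implies (c).

Assume (c). By Lemma~\ref{basic}(b), every $x_0\in Y$ has a trajectory that
tends to zero. If $w^*A=\gamma w^*$, $w^*B=0$ and $|\gamma|\ge1$, then
$w^*x(i)=\gamma^iw^*x_0$. Hence $w^*x_0=0$ on $Y$, so $w=0$. This is the Hautus
test for (a).
\end{proof}

\section{Construction of the constraint set}\label{construction}

Fix a lower semicomputable $F:\N\to\N\cup\{\infty\}$, and put
\[
\eps_j:=2^{-8j-1},\qquad
\widehat F(j):=\sum_{i=0}^j(j-i+1)F(i).
\]
We first produce a sequence whose excursions are counted by $F$. We then encode
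it by linear inequalities, and finally add the timer.

A \emph{queue automaton} has finitely many control states and letters. To each
pair $r=(q,a)$ of a control state and a letter, called a \emph{rule}, it assigns
a control state $q_r$ and a nonempty word $w_r$. One step takes the
configuration $(q,aw)$ to $(q_r,ww_r)$. Each letter also carries a multiplier
$m(a)\in\{\frac12,1,2\}$. The \emph{amplitudes} of a run are $g_0=1$ and
$g_{k+1}=m(a_k)g_k$, where $a_k$ is the letter removed at step $k$. Set
\[
\mathfrak n(\eps):=\#\{k\in\N\mid g_k^4>\eps\}.
\]

\begin{lem}\label{automaton}
From $F$ one can compute a queue automaton and an initial configuration with at
least two letters such that $g_k\le1$ for all $k$ and, for some polynomial $P_0$
and all $j$,
\[
F(j)\le\mathfrak n(\eps_j),\qquad
\mathfrak n(\eps_j/80)\le P_0(j)+4\widehat F(j).
\]
\end{lem}
\begin{proof}
By dovetailing the approximations of $F$, we obtain a Turing machine that
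prints a list in which each $i$ occurs exactly $F(i)$ times. It prints in unary
with separators. So it completes at most one entry at step $l$, and that entry
is less than $l$.

A second machine, with one tape, works in stages $l=1,2,\dots$. At stage $l$ it
simulates $l$ steps of the first machine. If the entry $i$ is completed at step
$l$, it writes the word
\[
{\downarrow}^{2}\,{\uparrow}^{2(l-i)}\,{\downarrow}^{2(l-i)}
\]
in consecutive cells. Otherwise it writes ${\downarrow}^2$. It then passes
through a distinguished state and erases the word. Stage $l$ takes time
polynomial in $l$.

We simulate this machine by a queue automaton in the usual way. A finite part
of the tape is stored as a circular word with an end marker, and the machine
state is recorded in the scanned cell. The automaton remembers the last two
cells read. On reading a third, it appends the updated content of the middle
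one, adding blanks next to the end marker. One sweep simulates one step, so the
overhead is polynomial.

After the distinguished state, the automaton makes two extra sweeps. The first
replaces each arrow by an active copy, and the second undoes this. Thus the
active arrows are removed from the queue once each, in consecutive steps. Give
the active $\uparrow$ the multiplier $2$, the active $\downarrow$ the multiplier
$\frac12$, and all other letters the multiplier $1$.

The word of stage $l$ takes the amplitude from $4^{1-l}$ to $4^{-l}$. If it
carries the entry $i$, it passes through the peak $4^{-i}$. Hence $g_k\le1$ and
$\mathfrak n(\eps_j)\ge F(j)$. Next, $g_k^4>\eps_j/80$ implies $g_k>4^{-j-1}$.
The first $j+1$ stages take polynomially many steps. After them, $g_k>4^{-j-1}$
only during words with an entry $i\le j$, and for $4(j-i)+3$ steps in each.
\end{proof}

For $\xi\in\R^7$ write $|\xi|':=\max_{j\le6}|\xi_j|$, and let $e$ be the seventh
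basis vector. We order $\R^7$ by the polyhedral cone
\[
\calC:=\{\xi\mid\xi_7\ge10|\xi|'\},\qquad
\xi\preceq\zeta\iff\zeta-\xi\in\calC.
\]
Note that $\|\xi\|_\infty=\xi_7$ on $\calC$, and that $\xi\preceq11\|\xi\|e$ for
every $\xi\in\R^7$.

\begin{lem}\label{encoding}
One can compute a rational $\Lambda\ge200$, a rational matrix $M_r$ for each
rule, and the rational first term of a sequence $c_k\in[0,2]^7$, such that the
following hold for all $r$ and $k$.
\begin{enumerate}
\item[(a)] $g_k^4\le\|c_k\|^2\le10g_k^4$.
\item[(b)] $M_re=\Lambda^2e$. If $\xi\in\calC$, then $M_r\xi\in\calC$ and
$(M_r\xi)_7\ge2\xi_7$.
\item[(c)] $c_{k+1}\preceq M_rc_k$, with equality for the rule $r_k$ used at
step $k$.
\item[(d)] $\xi\preceq M_re$ and $\xi\preceq M_r(c_k+e)$ for all
$\xi\in[0,4]^7$.
\end{enumerate}
\end{lem}
\begin{proof}
Identify the letters with distinct rationals in $[0,\frac12]$, and the control
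states with distinct rationals in $[0,1]$. Let $\Delta\in(0,1]$ be a rational
lower bound for the gaps within each of these sets. Put $\Lambda=200/\Delta^2$.
For a word $w=a_0\cdots a_{l-1}$ define
\[
\pi(w)=\prod_{j<l}\frac{m(a_j)}{\Lambda},\quad
\val(w)=\sum_{j<l}a_j\,\pi(a_0\cdots a_{j-1}).
\]
Then $0\le\val(w)\le1$ and $\val(ww')=\val(w)+\pi(w)\val(w')$.

Let $(q,w)$ be the configuration at step $k$. Put $g=g_k$, $t=g\val(w)$ and
$s=g\Lambda\pi(w)$. Since $w$ has at least two letters, $t,s\in[0,g]$. Define
\[
c_k=(g^2,\ qg^2,\ gt,\ gs,\ s^2,\ ts,\ t^2+q^2g^2).
\]
Then $|c_k|'=g^2$ and $(c_k)_7\le2g^2$, which gives (a).

For a rule $r=(q,a)$ put $m=m(a)$, $\mu=\val(w_r)\in[0,1]$ and
$\kappa=\Lambda\pi(w_r)\in(0,2]$. When this rule is applied, we have
$0\le t-ag\le2g/\Lambda$, and the next values are
\[
g^+=mg,\qquad t^+=\Lambda(t-ag)+\mu s,\qquad s^+=\kappa s.
\]
Accordingly, set
\begin{align*}
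D_r(\xi)&=\xi_7-2a\xi_3-2q\xi_2+(a^2+q^2)\xi_1,\\
E_r(\xi)&=2\Lambda\mu(\xi_6-a\xi_4)+\mu^2\xi_5+m^2q_r^2\xi_1,\\
M_r\xi&=\begin{bmatrix}
m^2\xi_1\\ m^2q_r\xi_1\\ m(\Lambda(\xi_3-a\xi_1)+\mu\xi_4)\\ m\kappa\xi_4\\
\kappa^2\xi_5\\ \kappa(\Lambda(\xi_6-a\xi_4)+\mu\xi_5)\\
\Lambda^2D_r(\xi)+E_r(\xi)
\end{bmatrix}.
\end{align*}
For every $\xi$ we have
\begin{equation}\label{bounds}
\begin{gathered}
|M_r\xi|'\le4\Lambda|\xi|',\qquad |E_r(\xi)|\le4\Lambda|\xi|',\\
|D_r(\xi)-\xi_7|\le5|\xi|'.
\end{gathered}
\end{equation}
Clearly $M_re=\Lambda^2e$. For $\xi\in\calC$, \eqref{bounds} gives
\[
(M_r\xi)_7\ge(\tfrac12\Lambda^2-\tfrac25\Lambda)\xi_7
\ge4\Lambda\xi_7\ge10|M_r\xi|',
\]
which proves (b).

Next, suppose that for some $h>0$
\begin{equation}\label{margin}
|\zeta|'\le h,\quad D_r(\zeta)\ge\tfrac14\Delta^2h,\quad
|\xi|'\le4h,\quad\xi_7\le8h.
\end{equation}
Then $\xi\preceq M_r\zeta$. Indeed, by \eqref{bounds},
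$(M_r\zeta-\xi)_7\ge(46\Lambda-8)h$ and $|M_r\zeta-\xi|'\le(4\Lambda+4)h$.

Let $r_k=(q,a)$, and let $r=(\wt q,\wt a)$ be any rule. Then
\[
D_r(c_k)=(t-\wt ag)^2+(q-\wt q)^2g^2\ge0.
\]
For $r=r_k$, substitution gives $M_rc_k=c_{k+1}$. For $r\ne r_k$, either
$|q-\wt q|\ge\Delta$ or $|t-\wt ag|\ge(\Delta-2/\Lambda)g\ge\Delta g/2$. So
\eqref{margin} holds with $\zeta=c_k$, $\xi=c_{k+1}$ and $h=g^2$. This proves
(c). Finally, $D_r(e)=1$ and $D_r(c_k+e)\ge1$, so (d) follows from
\eqref{margin} with $h=1$.
\end{proof}

We now take nine states and nine controls, with $A=0$ and $B=I$. Thus
$u(i)=x(i+1)$, and a pair is determined by its trajectory. Write
\[
x=(\xi,\alpha,\beta),\qquad u=(\xi^+,\alpha^+,\beta^+),
\]
with $\xi,\xi^+\in\R^7$. We call $y=(\alpha,\beta)$ the \emph{timer}. Let $S_F$
be the rational polytope of all $(x,u)\in[0,4]^{18}$ such that
\begin{gather}
\xi\preceq M_r\xi^+\quad\text{for every rule }r,\label{S1}\\
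\beta\le\alpha,\qquad5\alpha-4\beta\le1,\label{S2}\\
\beta^+\le16\beta,\qquad4\alpha^+-\beta^+\ge16(\alpha-\beta),\label{S3}\\
\xi\preceq c_0+200(1-\alpha)e.\label{S4}
\end{gather}
In \eqref{S1} the matrices act on the \emph{later} state, so the automaton runs
backward in time. Condition \eqref{S2} implies $\alpha\le1$. The coupling
\eqref{S4} is void when $\alpha\le\frac34$: the difference of its two sides then
has seventh entry at least $46$, and its other entries have modulus at most $4$.
The control $u=(e,4,0)$ satisfies \eqref{S1} and \eqref{S3} whenever
$x\in[0,4]^9$ satisfies \eqref{S2}. Therefore
\[
X=\{x\in[0,4]^9\mid\text{\eqref{S2} and \eqref{S4} hold}\}.
\]
We call $x\in X$ \emph{ready} if $\beta\ge\frac7{10}\alpha$.

\begin{lem}\label{timer}
(a) If $(x,u)\in S_F$ and $x$ is not ready, then $0<\alpha<\frac34$ and
$\alpha^+\ge\frac65\alpha$.

(b) If $x$ is ready, then $\lambda:=\frac{16}3(\alpha-\beta)$ satisfies
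$\lambda\le\min\{\frac85\alpha,\frac34\}$, and the trajectory
\[
x,\quad(e,\lambda,\lambda),\quad(e/2,0,0),\quad(e/4,0,0),\quad\dots
\]
is admissible.

(c) Put $p_k=(4^{-k},16^{-k})$. Every infinite admissible trajectory with
$y(0)=p_T$ has $y(T)=(1,1)$.
\end{lem}
\begin{proof}
The second inequality in \eqref{S2} reads $\alpha-\beta\le(1-\alpha)/4$. In (a)
we have $\alpha-\beta>\frac3{10}\alpha$. Hence $0<\alpha<\frac5{11}$, and
\eqref{S3} gives $\alpha^+\ge4(\alpha-\beta)\ge\frac65\alpha$.

In (b) we have
$\lambda\le\min\{\frac85\alpha,\frac43(1-\alpha)\}\le\frac8{11}$ and
$\lambda\le16\beta$. So \eqref{S2} and \eqref{S3} hold along the trajectory, and
\eqref{S4} is void after its first point. Condition \eqref{S1} follows from
Lemma~\ref{encoding}(b),(d).

For (c), let $\varphi=\alpha^2-\beta$. If $\alpha\ge\frac14$, then \eqref{S2}
gives $\varphi\le(\alpha-\frac14)(\alpha-1)\le0$. If $\alpha\le\frac14$, put
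$\omega=\beta-\beta^+/16\in[0,\beta]$. By \eqref{S3},
$\alpha^+\ge4(\alpha-\omega)\ge0$. The next value of $\varphi$ thus satisfies
\[
\varphi^+\ge16\big((\alpha-\omega)^2-\beta+\omega\big)\ge16\varphi+8\omega.
\]
A positive value of $\varphi$ would grow without bound, so $\varphi\le0$ along
every infinite admissible trajectory. At $p_k$ with $k\ge1$ we have $\varphi=0$.
This forces $\omega=0$, and then $\alpha^+=4\alpha$. Hence the next value of the
timer is $p_{k-1}$.
\end{proof}

\begin{lem}\label{rigid}
Let $x(0),\dots,x(T)$ be admissible, and put
\[
\eta=200(1-\alpha(T)),\qquad\delta_k=c_k+\eta\Lambda^{2k}e-\xi(T-k).
\]
Then $\|\delta_{k+1}\|_\infty\ge2\|\delta_k\|_\infty$ for $0\le k<T$.
\end{lem}
\begin{proof}
By \eqref{S4}, $\delta_0\in\calC$. By Lemma~\ref{encoding}(b),(c) and
\eqref{S1},
\[
\delta_{k+1}-M_{r_k}\delta_k=M_{r_k}\xi(T-k)-\xi(T-k-1)\in\calC.
\]
Induction and Lemma~\ref{encoding}(b) give $\delta_k\in\calC$ and
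$(\delta_{k+1})_7\ge2(\delta_k)_7$.
\end{proof}

\section{Main results}\label{results}

\begin{thm}\label{main}
Let $F:\N\to\N\cup\{\infty\}$ be lower semicomputable. The rational polytope
$S_F$ can be computed from $F$, and the system $x(i+1)=u(i)$ in $\R^9$ with
constraint set $S_F$ has the following properties.
\begin{enumerate}
\item[(a)] Assumption~\ref{standing} holds, and the origin is a vertex of
$S_F$. Each $x_0\in X_\infty$ has an admissible trajectory with
$\|x(i)\|\le M(x_0)2^{-i}$ for some finite $M(x_0)$.
\item[(b)] For every cost \eqref{cost} whose reference is the origin, there is
$C$ such that, for all $j$,
\[
F(j)\le\nu_{X_\infty}(\eps_j)\le\nu_X(\eps_j)\le8\widehat F(j)+C/\eps_j.
\]
\item[(c)] For $\ell(x,u)=\|x\|^2+\|u\|^2$, the term $C/\eps_j$ can be replaced
by a polynomial in $j$.
\end{enumerate}
In particular, for the costs in (b), the global measure turnpike property holds
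if and only if $F$ is finite everywhere.
\end{thm}

\begin{proof}
\emph{Step 1: proof of (a).} All the constructions of
Section~\ref{construction} are effective. The origin belongs to
$S_F\subset[0,4]^{18}$, so it is a vertex. For small $\sigma>0$, the steady state
\[
x=u=(\sigma,\sigma,\sigma,\sigma,\sigma,\sigma,1,\tfrac12,\tfrac9{20})
\]
satisfies all the defining inequalities strictly. The only eigenvalue of $A$ is
zero. By Lemma~\ref{timer}(a), every infinite admissible trajectory reaches a
ready state. From there we continue as in Lemma~\ref{timer}(b).

\emph{Step 2: the lower bound.} Fix $T\ge1$. By Lemma~\ref{encoding}(c), the
points $(c_{T-i},p_{T-i})$, $0\le i\le T$, form an admissible trajectory. It ends
at a ready state, so $x_0=(c_T,p_T)\in X_\infty$.

Take any infinite admissible trajectory from $x_0$. Lemma~\ref{timer}(c) gives
$\alpha(T)=1$. In Lemma~\ref{rigid} we then have $\eta=0$ and $\delta_T=0$, so
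all $\delta_k$ vanish. That is, $\xi(T-k)=c_k$ for $k\le T$. By
Lemmas~\ref{basic}(b) and \ref{encoding}(a), letting $T\to\infty$,
\[
\nu_{X_\infty}(\eps)\ge\mathfrak n(\eps).
\]
Lemma~\ref{automaton} now gives the lower bound in (b).

\emph{Step 3: the shape of an optimal trajectory.} Let $x(0),\dots,x(N)$ be
optimal, with arbitrary $N$ and $x(0)\in X_N$. Let $T$ be the first time at
which the state is ready, or $T=N$ if there is none. By Lemma~\ref{timer}(a),
\eqref{S4} is void before time $T$, and
\begin{equation}\label{timersum}
\sum_{i\le T}\|y(i)\|\le C.
\end{equation}
Put $\eta=200(1-\alpha(T))$ and
\[
\tau=\min\big(\{k\in\N\mid\eta\Lambda^{2k}\ge2\}\cup\{T\}\big).
\]
Then $\eta\Lambda^{2\tau}\le2\Lambda^2$, so $\|\delta_\tau\|\le C$.
Lemma~\ref{rigid} yields
\begin{equation}\label{shadow}
\|\xi(T-k)-c_k\|\le C2^{k-\tau},\qquad0\le k\le\tau.
\end{equation}
Let $I=\{T-\tau,\dots,T\}$. Define $\bar x(i)=(c_{T-i},0,0)$ for $i\in I$, and
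$\bar x(i)=0$ otherwise. We claim that
\begin{equation}\label{l2}
\sum_{i=0}^N\|x(i)-\bar x(i)\|^2\le C.
\end{equation}

We build a comparison trajectory $\wt x=(\wt\xi,\wt y)$. Up to time $T$, let
$\wt y=y$. If $\tau=T$, also let $\wt\xi=\xi$ up to time $T$. If $\tau<T$, set
$\wt\xi(0)=\xi(0)$ and
\begin{align*}
\wt\xi(i)&=2^{1-i}e,&&0<i<T-\tau,\\
\wt\xi(T-k)&=c_k+\min\{\tfrac12\eta\Lambda^{2k},1\}\,e,&&0\le k\le\tau.
\end{align*}
In the latter case, \eqref{S1} holds within $I$ by Lemma~\ref{encoding}(b),(c).
It holds at the earlier steps by Lemma~\ref{encoding}(b),(d), because
$\wt\xi(T-\tau)=c_\tau+e$. Condition \eqref{S4} holds at time $T$, since
\begin{equation}\label{room}
\wt\xi(T)\preceq c_0+\tfrac12\eta e.
\end{equation}
In both cases, if $T<N$, continue from $\wt x(T)$ as in Lemma~\ref{timer}(b).
The trajectory $\wt x$ is admissible. By construction and \eqref{timersum},
\eqref{shadow},
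\begin{equation}\label{l1}
\sum_{i\in I}\|\wt x(i)-x(i)\|+\sum_{i\notin I}\|\wt x(i)\|\le C.
\end{equation}

Apply \eqref{compare}, recalling that $L$ is Lipschitz on $S_F$ and $L(0,0)=0$.
By \eqref{l1}, the terms with $i,i+1\in I$ on the two sides differ by at most $C$
in total. The other terms on the right sum to at most $C$, because only two of
them can involve an index in $I$. Hence the other terms on the left sum to at
most $C$, and \eqref{diss} gives $\sum_{i\notin I}\|x(i)\|^2\le C$. Together with
\eqref{timersum} and \eqref{shadow}, this proves \eqref{l2}.

Let $\mathfrak r(\eps)$ be the number of $i\le N$ with
$\|x(i)-\bar x(i)\|^2>\eps$. If $i$ is $\eps$-exceptional, then
$\|x(i')\|^2>\eps/2$ for $i'=i$ or $i'=i+1$. In that case $\|\bar x(i')\|^2$ or
$\|x(i')-\bar x(i')\|^2$ exceeds $\eps/8$. By Lemma~\ref{encoding}(a), the number
of $\eps$-exceptional times is therefore at most
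\begin{equation}\label{count}
2\mathfrak n(\eps/80)+2\mathfrak r(\eps/8).
\end{equation}
Now \eqref{l2} gives $\mathfrak r(\eps)\le C/\eps$, and Lemma~\ref{automaton}
completes the proof of (b).

From now on $\ell=\|x\|^2+\|u\|^2$. The total cost $J$ is the sum of the
$\|x(i)\|^2$, $0\le i\le N$, with weights $1$ or $2$. By \eqref{count}, part (c)
will follow from
\begin{equation}\label{polylog}
\mathfrak r(\eps)\le C\log^2(2/\eps),\qquad0<\eps\le1.
\end{equation}
We treat the components $y$ and $\xi$ separately.

\emph{Step 4: the timer.} Put $U(i)=\sum_{i<i'\le N}\|y(i')\|^2$. If $x(i)$ is
ready, we may replace the later values of the timer by
$(\lambda,\lambda),0,0,\dots$ and leave $\xi$ unchanged. This is admissible by
Lemma~\ref{timer}(b), since \eqref{S4} becomes void. Optimality gives
$U(i)\le C\|y(i)\|^2$. For two ready times $i<i'$ it follows that
\[
U(i')\le C\|y(i')\|^2\le C\big(U(i)-U(i')\big).
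\]
So $U$ is bounded at the first ready time, and decreases by a fixed factor from
each ready time to the next.

Cut $\{0,\dots,N\}$ into blocks after each ready time. On the block that follows
a ready time $i$ we have $\|y\|^2\le U(i)$. Hence at most $C\log(2/\eps)$ blocks
contain a time with $\|y\|^2>\eps/2$. Within a block, $\alpha$ grows by a factor
of at least $\frac65$ at each step, while $\|y\|^2\le2\alpha^2\le2$. So each block
contains at most $C\log(2/\eps)$ such times. Their total number is at most
$C\log^2(2/\eps)$.

\emph{Step 5: the component $\xi$.} We use exponential weights, as is common in
sensitivity analysis \cite{GSS}. Let
\[
G=I\cup\{0\}\cup\{i\le N\mid\|x(i)\|\ge\tfrac12\}.
\]
By \eqref{l2}, $G\setminus I$ has at most $C$ elements. Thus $G$ is a union of at
most $C$ intervals. Let $d(i)$ be the distance from $i$ to $G$, and define
$\chi_i=2^{d(i)}-1$, $\gamma_0=0$ and
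\begin{equation}\label{gamma}
\Lambda^2\gamma_{i+1}=\gamma_i+11|\chi_{i+1}-\chi_i|\,\|\xi(i)\|.
\end{equation}
We have $|\chi_{j+1}-\chi_j|\le2^{d(j)}$ and $d(j)\le d(i)+|i-j|$. Summing a
geometric series gives $\gamma_i\le C$ for $i\in G$.

Put $\psi(i)=(-\chi_i\xi(i)+\gamma_ie,\,0,\,0)$. We claim that, for a large
constant $C_1$ independent of $N$ and $x(0)$, the trajectory
\[
x_\sigma=x+\sigma\psi+C_1\sigma(\wt x-x)
\]
is admissible for all sufficiently small $\sigma>0$. It starts at $x(0)$, and it
satisfies \eqref{S2} and \eqref{S3} by convexity. For small $\sigma$ the numbers
$\theta_i=1-C_1\sigma-\sigma\chi_i$ are positive. The first component of
$x_\sigma(i)$ is
\[
\theta_i\xi(i)+\sigma\gamma_ie+C_1\sigma\wt\xi(i),
\]
which has nonnegative entries. By \eqref{gamma} and \eqref{S1},
\begin{align*}
\theta_i\xi(i)+\sigma\gamma_ie
&\preceq\theta_{i+1}\xi(i)+\sigma\Lambda^2\gamma_{i+1}e\\
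&\preceq M_r\big(\theta_{i+1}\xi(i+1)+\sigma\gamma_{i+1}e\big).
\end{align*}
Hence $x_\sigma$ satisfies \eqref{S1}.

It remains to check \eqref{S4} and the upper bound $4$ on the entries. For
$i\notin G$ both hold when $\sigma$ is small, since $\|x(i)\|<\frac12$. For
$i\in G$, the point $x_\sigma(i)$ is a convex combination of $x(i)$ and
\[
\wt x(i)+(\gamma_ie/C_1,0,0),
\]
so it suffices that this last point lies in $X$. If $i=0$, or if $i\le T=\tau$,
then $\gamma_i=0$. In all other cases $\wt\xi_7(i)\le3$, and \eqref{S4} is void
unless $i=T$. Finally, if $\tau<T$, then
\[
\gamma_T=\Lambda^{-2\tau}\gamma_{T-\tau}\le C\eta,
\]
because $\chi$ vanishes on $I$ and $\eta\Lambda^{2\tau}\ge2$. By \eqref{room}, a
large $C_1$ meets all these requirements. The claim follows.

By optimality, the derivative of $J(x_\sigma)$ at $\sigma=0$ is nonnegative. By
convexity and \eqref{l1},
\[
J'(x)(\wt x-x)\le J(\wt x)-J(x)\le C.
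\]
Thus $J'(x)\psi\ge-C$. With $W=\sum_{i\notin G}2^{d(i)}\|\xi(i)\|^2$, this gives
\begin{equation}\label{weighted}
\tfrac12W\le\sum_i\chi_i\|\xi(i)\|^2\le2\sum_i\gamma_i\|\xi(i)\|+C.
\end{equation}
By \eqref{gamma}, the last sum equals
\[
11\sum_{j<i}\Lambda^{-2(i-j)}|\chi_{j+1}-\chi_j|\,\|\xi(j)\|\,\|\xi(i)\|.
\]
For $i,j\notin G$, use $2^{d(j)}\le2^{(i-j)/2}\,2^{d(i)/2}\,2^{d(j)/2}$ and the
Cauchy--Schwarz inequality. These terms contribute at most
\[
11W\sum_{k\ge1}(\sqrt2/\Lambda^2)^k\le W/8.
\]
In any other nonzero term, the interval $[j,i]$ meets both $G$ and its
complement. So it contains an endpoint of a maximal interval of $G$, and
$d(j)\le i-j$. For each value $k=i-j$ there are at most $C(k+1)$ such terms, each
at most $C(2/\Lambda^2)^k$. Their sum is bounded. Hence \eqref{weighted} gives
$W/2\le W/4+C$, and therefore
\[
\|\xi(i)\|^2\le C2^{-d(i)},\qquad i\notin G.
\]
It follows that $\|\xi(i)\|^2>\eps/2$ for at most $C\log(2/\eps)$ indices
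$i\notin I$. By \eqref{shadow}, the same bound holds for the number of $i\in I$
with $\|\xi(i)-c_{T-i}\|^2>\eps/2$. With Step 4, this proves \eqref{polylog}, and
hence (c).
\end{proof}

\begin{rem}
Since $S_F$ lies in the nonnegative orthant, the reference is the origin
whenever $z$ and $v$ have nonnegative entries, whatever $Q$ and $R$ are. Part
(b) therefore holds on an open set of costs. When these entries are positive,
the unconstrained optimal steady state is infeasible and the KKT multiplier of
the constraint is nonzero. This is the situation that motivates \cite{LG}.
\end{rem}

\begin{cor}\label{rates}
For every rational problem, $j\mapsto\nu_X(\eps_j)$ is nondecreasing and lower
semicomputable. Conversely, let $F:\N\to\{1,2,\dots\}$ be nondecreasing and lower
semicomputable. Then there are a rational problem with nine states and cost
$\|x\|^2+\|u\|^2$, and a polynomial $P$, such that
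\[
F(j)\le\nu_X(\eps_j)\le P(j)F(j)\qquad\text{for all }j.
\]
\end{cor}
\begin{proof}
Fix $N$, $j$ and $k$. The existence of an optimal pair of horizon $N$ with at
least $k$ $\eps_j$-exceptional times is a first-order sentence about $\R$. By
Tarski's theorem, the largest number of such times at horizon $N$ can be
computed from $N$, $j$ and the data. Its supremum over $N$ is $\nu_X(\eps_j)$.
Monotonicity is clear. The converse follows from Theorem~\ref{main}(c), since
$\widehat F(j)\le(j+1)^2F(j)$.
\end{proof}

\begin{cor}\label{complete}
The global measure turnpike property of rational problems is
$\Pi^0_3$-complete. Hardness already holds for the systems of
Theorem~\ref{main} with cost $\|x\|^2+\|u\|^2$.
\end{cor}
\begin{proof}
The property says that for every $j$ there is $k$ such that, for every $N$, no
optimal pair of horizon $N$ has more than $k$ $\eps_j$-exceptional times. By the
preceding proof it is $\Pi^0_3$.

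Conversely, consider a property
$\forall j\,\exists a\,\forall b\ \Phi(w,j,a,b)$ of an input $w$, with $\Phi$
decidable. Let $F_w(j)$ be the least $a$ such that $\Phi(w,j,a,b)$ holds for all
$b$, or $\infty$ if there is none. Let $F_{w,l}(j)$ be the least $a\le l$ such
that it holds for all $b\le l$, or $l$ if there is none. Then
$F_w(j)=\sup_lF_{w,l}(j)$, so $S_{F_w}$ can be computed from $w$. The property
holds for $w$ exactly when $F_w$ is finite everywhere. By Theorem~\ref{main},
this is equivalent to the global measure turnpike property for $S_{F_w}$.
\end{proof}

\begin{rem}
By Corollary~\ref{complete}, no $\Sigma^0_3$ condition on the data is necessary
and sufficient for the global property. Rank tests and matrix inequalities are
decidable. The existence of a semialgebraic storage or Lyapunov function,
subject to first-order requirements, is semidecidable. A bound on
$\sum_{i<N}(\ell(x^*(i),u^*(i))-\ell(x_e,u_e))$ that is uniform in $N$ and $x_0$
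has the form $\exists\,\forall$. The existence of an algorithm that bounds
$\nu_X(\eps_j)$ has the form $\exists\,\forall\,\exists$. All these conditions
are $\Sigma^0_3$, and so are their finite conjunctions and disjunctions. By
contrast, the condition of Proposition~\ref{intref} needs a single existential
quantifier.
\end{rem}

The first example shows that every positive rational power is the exact order
of a global modulus.

\begin{example}
Let $p>0$ be rational, $F(j)=\lceil\eps_j^{-p}\rceil$ and
$\ell=\|x\|^2+\|u\|^2$. Then $\widehat F(j)\le C\eps_j^{-p}$. By
Theorem~\ref{main}(c) and monotonicity,
\[
C^{-1}\eps^{-p}\le\nu_{X_\infty}(\eps)\le\nu_X(\eps)\le C\eps^{-p}
\]
for $0<\eps\le\frac12$. The problem is strictly dissipative with zero storage
function. For $p>1$ its optimal cost is unbounded over $x_0\in X_\infty$ and $N$,
since a bound would give $\nu_{X_\infty}(\eps)=O(1/\eps)$. Thus the global
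turnpike property holds although the uniform stabilizability assumption of
\cite{LG}, and the cost bound derived from it, both fail on $X_\infty$.
\end{example}

The second example shows that the turnpike property need not come with any
effective estimate.

\begin{example}
Let $F(j)$ be the largest running time among those of the first $j$ Turing
machines that halt on the empty input, or zero if none does. This function is
finite and lower semicomputable. It has no computable upper bound, since such a
bound would decide the halting problem. For every cost whose reference is the
origin, the single polytope $S_F$ therefore has the global measure turnpike
property, while no computable function of $j$ bounds $\nu_{X_\infty}(\eps_j)$.
For the same problem, Proposition~\ref{intstate} gives $\nu_Y(\eps)=O(1/\eps)$ on
every compact $Y\subset\operatorname{int}X_\infty$.
\end{example}

\end{document}
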